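# Causal Identification without Faithfulness: Calculus, Algorithm, and Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Identification from a partial ancestral graph (PAG) yields causal effects without a causal diagram, but it relies on faithfulness. That assumption cannot be checked in general, and it does not support uniformly valid inference. This paper removes it. The data may come from any structural causal model over finite variables in a known temporal order, with arbitrary confounding and exact cancellations. The only further assumption is that each variable occasionally slips to another value, at unknown rates that are generic and may be arbitrarily small. Such noise does not restore faithfulness, and PAG-based algorithms can remain wrong under it. There are three results. First, a calculus derives interventional equalities directly from observed independences. Second, a polynomial-time algorithm identifies the effects of any number of treatments. When no treatment has a bidirected path to a later variable, the algorithm is complete against every procedure that sees the full distribution. Third, the identified effects have confidence intervals of root-$N$ length, with coverage that is uniform over all causal models and survives a search over graphs.

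## 1 Introduction

Identification theory asks whether the distribution $P_{\mathbf x}(\mathbf y)$ of outcomes under an intervention is determined by the observational distribution. The classical answer requires a causal diagram [Pearl, 2000]. Jaber, Ribeiro, Zhang and Bareinboim [2022], building on Zhang [2008] and Jaber et al. [2019], replace the diagram by a PAG. They give a complete calculus and the complete algorithms **IDP** and **CIDP**. Chen and Mooij [2026] extend this theory to selection bias.

These results reach the data through *faithfulness*, the assumption that every observed independence reflects a separation in the true diagram. Its usual defence is that unfaithful parameters form a null set [Meek, 1995]. That argument requires all mechanisms, including the hidden ones, to be generic. Faithfulness also allows no uniformly consistent inference, even when the temporal order is known [Robins et al., 2003]. Stronger versions restore uniformity [Zhang and Spirtes, 2003], but they exclude many parameters [Uhler et al., 2013].

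What, then, do observed independences say about interventions when the causal model is *arbitrary*? Here an adversary chooses the model, subject only to a known temporal order. Each variable is then exposed to a little independent noise at generic rates. The contributions are as follows.

1. **A calculus** whose premises are the temporal order and properties of the observational distribution (Thm. 1).
2. **A sound algorithm** for joint effects (Thm. 2). If the observed independences are those of a DAG that respects the order, it recovers every effect that **IDP** identifies (Cor. 1).
3. **Completeness** against all procedures, whenever no treatment has a bidirected path to a later variable (Thm. 3). Outside this class the characterization is only partial.
4. **Uniformly valid confidence intervals** of length $O(N^{-1/2})$, with no independence oracle (Thm. 4).

**Earlier work.** Under faithfulness, an auxiliary "witness" variable can certify the absence of confounding [Cooper, 1997, Entner et al., 2013], as can a Y-structure [Mani et al., 2006]. The rules below use these same patterns. Silva and Evans [2016] relax faithfulness for witnesses and obtain bounds. Zhao [2026] studies the length of honest intervals in linear Gaussian models with weak edges. Reading independences as stable under changes of parameters is due to Pearl and Verma [1991]. Perturbing a worst-case instance is the idea of smoothed analysis [Spielman and Teng, 2004].

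## 2 Preliminaries

The variables $\mathbf V=(V_1,\dots,V_n)$ take finitely many values and are listed in temporal order. For $\mathbf S\subseteq\mathbf V$, the set $\mathbf S_{<V}$ consists of the members of $\mathbf S$ that precede $V$. The set $\mathbf S_{\le V}$ is defined likewise.

**Structural Causal Models.** A *model* $M$ consists of a hidden variable $U$ and functions $f_i(\mathbf v_{<i},U)$. Neither is restricted. In particular, $U$ may confound all the variables.

**Slips.** Let $K=(K_1,\dots,K_n)$ be stochastic matrices, and let $\mathcal K$ be the polytope of such tuples. In the model $M^K$, the mechanism of $V_i$ produces an *intended value* $\tilde V_i=f_i(\mathbf V_{<i},U)$. The actual value $V_i$ is then drawn from $K_i(\cdot\mid\tilde V_i)$ with fresh randomness. Only actual values are recorded and passed on to later mechanisms. Their distribution is

$$P_K(\mathbf v)=\sum_{\tilde{\mathbf v}}q(\tilde{\mathbf v}\mid\mathbf v)\prod_iK_i(v_i\mid\tilde v_i),\qquad q(\tilde{\mathbf v}\mid\mathbf v)=\Pr\big[f_i(\mathbf v_{<i},U)=\tilde v_i\text{ for all }i\big].\tag{1}$$

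An identity matrix $K_i$ means that $V_i$ never slips. A matrix that always outputs $x$ is the intervention $do(V_i=x)$.

**Assumption.** The model $M$ is fixed first. An unknown $K^*$ is then drawn from some density on $\mathcal K$, which may be concentrated arbitrarily close to the identity. The data follow $P=P_{K^*}$, which is almost surely positive. For disjoint $\mathbf X$ and $\mathbf Y$, the target $P_{\mathbf x}(\mathbf y)$ is the effect in $M^{K^*}$. Members of $\mathbf X$ are called *treatments*.

**Graphical Notions.** Let $\mathcal H$ be a graph with directed and bidirected edges, whose directed edges respect the order. A distribution is *Markov* to $\mathcal H$ if every m-separation in $\mathcal H$ is a conditional independence.

The graph $\mathcal H$ only records independences and is given no causal meaning. It may be any order-respecting member of the class of a learned PAG. One may also always use the DAG that joins each variable to its Markov boundary among its predecessors.

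The set $\mathrm{An}(\mathbf S)$ consists of $\mathbf S$ and its ancestors, and $\mathbf S$ is *ancestral* if $\mathrm{An}(\mathbf S)=\mathbf S$. The set $\mathrm{Fa}(\mathbf S)$ consists of $\mathbf S$ and its parents. The *districts* of $\mathbf S$ are the bidirected components of the subgraph induced on $\mathbf S$. A district of an ancestral set is called *closed*. The *head* of a district $\Delta$ is the set of its nodes that have no proper $\mathcal H$-descendant in $\Delta$.

For $V\in\mathbf S$, let $\Gamma$ be the district of $\mathbf S_{\le V}$ that contains $V$. Put

$$\mathrm{mb}(V,\mathbf S)=\mathrm{Fa}(\Gamma)\setminus\{V\},\qquad R[\mathbf S]=\prod_{V\in\mathbf S}P\big(v\mid\mathrm{mb}(V,\mathbf S)\big).$$

Then $R[\mathbf S]$ is the product of $R[\Delta]$ over the districts $\Delta$ of $\mathbf S$. The same expression computed from $P_K$ is written $R_K[\mathbf S]$.

## 3 Causal Calculus under Slips

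### 3.1 Noise Does Not Restore Faithfulness

**Example 1.** Let $W$ be a fair coin, and let $S$ and $E$ be hidden fair coins, all independent. If $S=0$, then $X:=W$ and $Y:=E$. If $S=1$, then $X:=E$ and $Y:=X$.

For every $K$, the variables $W$ and $Y$ are independent. For small slips there is no other independence, so the PAG is $W\circ\!\!\rightarrow X\leftarrow\!\!\circ\,Y$. **IDP** returns $P_x(Y=x)=P(Y=x)\approx 1/2$, whereas the true value is about $3/4$.

Thus the PAG calculus is unsound in this setting. The task is to find the conclusions that survive.

### 3.2 A Calculus from Observed Independences

**Definition 1 (Invariance).** The conditional $P(\mathbf B\mid\mathbf C)$ is *$X$-invariant* if $P_K(\mathbf b\mid\mathbf c)=P_{K'}(\mathbf b\mid\mathbf c)$ whenever $K$ and $K'$ differ only at $X$ and both sides are defined.

If $X\notin\mathbf C$, invariance permits deleting $do(x)$. If $X\in\mathbf C$, it permits exchanging $do(x)$ with conditioning on $x$. Both operations remain valid under any other interventions.

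**Theorem 1 (Calculus).** *For every $M$ and almost every $K^*$, the following holds for every variable $X$ and all disjoint $\mathbf A,\mathbf B,\mathbf C$ with $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C$ in $P$. The conditional $P(\mathbf B\mid\mathbf C)$ is $X$-invariant in each of these cases.*

1. *$\mathbf A=\{X\}$.*
2. *$X\in\mathbf C$, all of $\mathbf A$ precedes $X$, and $P(x\mid\mathbf a,\mathbf c_{<X})$ is non-constant in $\mathbf a$ for every $(x,\mathbf c_{<X})$.*
3. *$X\in\mathbf C$ and $\mathbf A=\{A_1,A_2\}$, where $A_1$ and $A_2$ are independent given $\mathbf C\setminus\{X\}$ but dependent given every value of $\mathbf C$.*

All proofs are in the appendix. The three rules come from one fact: for each $\mathbf c$, the slips of a single variable cannot move both $P(\mathbf A\mid\mathbf c)$ and $P(\mathbf B\mid\mathbf c)$. Each case shows that they move the first. Rules 1 and 3 do not require the order to be known.

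## 4 Effect Identification

### 4.1 A Sound Algorithm

**Definition 2 (Witness).** Let $\Delta$ be a closed district, and let $X$ and $W$ be variables. Put $\mathbf A=\mathrm{An}(\Delta\cup\{X,W\})$, and let $\Delta^+$ be the district of $\mathbf A$ that contains $\Delta$. Then $W$ is a *witness* for $(X,\Delta)$ if

$$X\notin\Delta^+,\qquad W\notin\mathrm{Fa}(\Delta^+),\qquad W\in\{X\}\cup\mathrm{mb}(X,\mathbf A).$$

The *strength* of a witness $W\ne X$ is the range of $P(x\mid\mathbf a_{<X})$ as $w$ varies, minimized over $x$ and the other arguments. The witness $W=X$ has strength 1.

---

**Algorithm 1: SlipID**$(\mathcal H,\mathbf x,\mathbf y)$

1. Set $\mathbf T\leftarrow\mathbf V$.
2. While possible, delete from $\mathbf T$ a node that is outside $\mathbf Y$, lies in the head of its district in $\mathbf T$, and either is a treatment or has no child in $\mathbf T$.
3. For each district $\Delta$ of $\mathbf T$ and each treatment $X$ that precedes the last node of $\Delta$, choose a witness for $(X,\Delta)$. If there is none, return `FAIL`.
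4. Return $\Phi(P)=\sum_{\mathbf t\setminus\mathbf y}R[\mathbf T]$, evaluated at $\mathbf X=\mathbf x$.

---

The algorithm runs in polynomial time, and its output has the form of a g-formula [Robins, 1986]. Let $\gamma$ be the least strength of the chosen witnesses, with $\gamma=1$ if none is needed.

**Theorem 2 (Soundness).** *For every $M$ and almost every $K^*$, the following holds for all graphs and queries. If $P$ is Markov to $\mathcal H$, **SlipID** succeeds, and $\gamma>0$, then $P_{\mathbf x}(\mathbf y)=\Phi(P)$.*

All three conditions can be checked from $P$.

**Example 2.** Take the order $W,X_1,L,X_2,Y$. Suppose that $L\perp\!\!\!\perp W\mid X_1$ and $Y\perp\!\!\!\perp W\mid X_1,L,X_2$. Suppose also that each treatment probability varies with $W$, for every value of the rest of its past. Then $W$ witnesses all the required pairs, and

$$P_{x_1,x_2}(y)=\sum_lP(l\mid x_1)\,P(y\mid x_1,l,x_2).$$

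No assumption of unconfoundedness was made.

**Corollary 1.** *Let $\mathcal H$ be a DAG. If **SlipID** fails, then the effect is not identifiable in some order-respecting diagram that is Markov equivalent to $\mathcal H$. Hence, whenever **IDP** succeeds on the PAG of $\mathcal H$, so does **SlipID**, and their expressions agree on every positive distribution Markov to $\mathcal H$.*

For these patterns of independence, faithfulness adds nothing to what the temporal order and generic slips already provide.

### 4.2 Completeness

A *procedure* is a Borel map that sends a distribution either to a proposed value of $P_{\mathbf x}(\mathbf Y)$ or to "abstain". It is *sound* if, for every $M$ and almost every $K^*$, it is correct or abstains. It may use any feature of the distribution.

Let $\mathcal M(\mathcal H)$ be the manifold of positive distributions on binary variables that are Markov to $\mathcal H$. Appendix D gives smooth coordinates on it. It also shows that almost every member has exactly the independences of $\mathcal H$.

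**Theorem 3 (Completeness).**

*(a) If **SlipID** succeeds, then some sound procedure gives an answer at almost every $P\in\mathcal M(\mathcal H)$.*

*(b) Suppose that **SlipID** fails at a pair $(X,\Delta)$, and that either*

- *(i) $X$ has no bidirected path to a later variable, or*
- *(ii) $X$ and $\Delta$ lie in the same district of $\mathrm{An}(\Delta\cup\{X\})$.*

*Then every sound procedure abstains at almost every $P$ in a neighbourhood of the uniform distribution in $\mathcal M(\mathcal H)$.*

*In particular, **SlipID** is complete whenever no treatment has a bidirected path to a later variable.*

Applied to $X\to Y$, the theorem shows that slips do not act as a hidden experiment. The observed independences are needed.

**Example 3.** Let $\mathcal H$ have the edges $W\to X\to A\to C\to Y$, $B\to Y$ and $X\leftrightarrow B\leftrightarrow C$. This graph is modelled on Fig. 9 of Jaber et al. [2022], and **IDP** identifies $P_x(y)$ from its PAG. Line 2 cannot delete $X$, because its descendant $C$ remains in its district. By case (ii), this conclusion of **IDP** does not survive the loss of faithfulness.

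The hypothesis in (b) cannot simply be dropped. Take $A_1\leftrightarrow X\leftrightarrow A_2$ and $X\to Y$, with $X$ first. Then **SlipID** fails, but rule 3 generically identifies the effect. I do not have a complete account of such later witnesses.

### 4.3 Inference without an Oracle

Let $\eta$ be the largest value of $|P(\mathbf a,\mathbf b,\mathbf c)P(\mathbf c)-P(\mathbf a,\mathbf c)P(\mathbf b,\mathbf c)|$ over the m-separations of $\mathcal H$. Let $p=\min_{\mathbf v}P(\mathbf v)$.

**Theorem 4 (Uniform inference).** *Suppose that $K^*$ has density at most $\rho$ with respect to the uniform distribution on $\mathcal K$, and let $\delta,\alpha\in(0,1)$. There is a computable constant $c$, depending only on the state spaces, $\rho$ and $\delta$, with the following properties.*

*(a) For every $M$, with probability at least $1-\delta$ over $K^*$,*

$$|P_{\mathbf x}(\mathbf y)-\Phi(P)|\le c\,p^{-c}\,\eta/\gamma\tag{2}$$

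*holds simultaneously for all graphs and queries on which **SlipID** succeeds with $\gamma>0$. The distribution $P$ need not be Markov to these graphs.*

*(b) From $N$ independent observations one can form an interval that, for every $M$ and $N$, covers $P_{\mathbf x}(\mathbf y)$ with probability at least $1-\delta-\alpha$. If some graph satisfies the conditions of Thm. 2 at $P$, the interval has length $O(N^{-1/2})$ with sampling probability at least $1-\alpha$.*

The coverage probability is taken over the sample and the slip rates, so there is no conflict with Robins et al. [2003]. The mechanisms, the confounding and the strengths of all effects remain worst-case. The constant $c$ is very large, and (b) should be read as a statement about rates.

## 5 Conclusions

Given the temporal order, a substantial part of identification under Markov equivalence needs no faithful diagram. Arbitrarily small generic noise justifies every g-formula whose factors have witnesses, and it permits uniformly valid inference for them. Other conclusions, such as those in Examples 1 and 3, depend on faithfulness. Three problems remain open: completeness with later witnesses, completeness for conditional effects, and the case of an unknown order.

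## A Background Results

**Lemma 1** [Richardson, 2003].

*(a) If $\mathbf A$ is ancestral and $V\in\mathbf A$, then $\mathrm{mb}(V,\mathbf A)$ m-separates $V$ from the rest of $\mathbf A_{<V}$.*

*(b) Suppose that the marginal of a distribution on every ancestral set is a product of functions of the sets $\mathrm{Fa}(\Delta)$, where $\Delta$ ranges over the districts of that set. Then the distribution is Markov to $\mathcal H$.*

Part (b) is the augmentation criterion for m-separation, since each $\mathrm{Fa}(\Delta)$ is complete in the augmented graph.

**Lemma 2** [Brudnyi and Ganzburg, 1973]. *Let $f$ be a polynomial of degree at most $d$ on an $m$-dimensional convex body, with supremum norm $\|f\|$. If a measurable subset $E$ has relative volume $\theta>0$, then $\|f\|\le(4m/\theta)^d\sup_E|f|$.*

The next lemma is a standard property of district factors [Tian and Pearl, 2002, Evans and Richardson, 2014].

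**Lemma 3.** *Let $P$ be positive and Markov to $\mathcal H$. If $T$ lies in the head of a closed district $\Delta$, then the districts of $\Delta\setminus\{T\}$ are closed, and $\sum_tR[\Delta]=R[\Delta\setminus\{T\}]$.*

*Proof.* The set $\Delta$ is a district of $\mathbf A=\mathrm{An}(\Delta)$, and $T$ has no child in $\mathbf A$. So $\mathbf A\setminus\{T\}$ is ancestral, which gives the first claim. By Lemma 1(a) and the chain rule, the marginals of $P$ on $\mathbf A$ and $\mathbf A\setminus\{T\}$ are $R[\mathbf A]$ and $R[\mathbf A\setminus\{T\}]$. Sum the first over $t$ and cancel the factors of the other districts, which do not involve $t$. ∎

## B Proof of Theorem 1

For disjoint sets $\mathbf A,\mathbf B,\mathbf C$ and values $\mathbf a,\mathbf b,\mathbf c$, define

$$e(K)=P_K(\mathbf a,\mathbf b,\mathbf c)P_K(\mathbf c)-P_K(\mathbf a,\mathbf c)P_K(\mathbf b,\mathbf c).$$

By (1), this is a polynomial in $K$ of degree at most $2n$. There are finitely many such polynomials, and each vanishes either identically or on a null set. So, for almost every $K^*$,

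$$\text{every conditional independence of }P\text{ holds in }P_K\text{ for all }K\in\mathcal K.\tag{3}$$

Let $K$ and $K'$ differ only at $X$, and let $\bar K$ be their midpoint. By (1), $P_{\bar K}=(P_K+P_{K'})/2$. Write $s=P_K(\mathbf c)$ and $s'=P_{K'}(\mathbf c)$, and put

$$g_{\mathbf a}=s'P_K(\mathbf a,\mathbf c)-sP_{K'}(\mathbf a,\mathbf c),\qquad h_{\mathbf b}=s'P_K(\mathbf b,\mathbf c)-sP_{K'}(\mathbf b,\mathbf c).$$

Expanding $e(\bar K)$ gives a form of Yule's [1903] identity for a mixture of two tables:

$$g_{\mathbf a}h_{\mathbf b}=4ss'\,e(\bar K)-(s+s')\big(s'e(K)+s\,e(K')\big).\tag{4}$$

By (3), the right side is identically zero. Polynomials in $(K,K')$ form an integral domain. So if some $g_{\mathbf a}$ is nonzero at one pair $(K,K')$, every $h_{\mathbf b}$ vanishes identically, which is invariance at $\mathbf c$. It remains to find such a pair for each $\mathbf c$.

**Rule 1.** Let both $K$ and $K'$ intervene to set $\mathbf C=\mathbf c$, and let them set $X$ to different values. Then $g_{\mathbf a}=1$ when $\mathbf a$ is the value set by $K$.

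**Rule 2.** Let $K$ agree with $K^*$, except that it sets the members of $\mathbf C$ after $X$ to their values in $\mathbf c$. Let $K'$ also set $X$ to its value $x$ in $\mathbf c$. Interventions do not affect earlier variables, so

$$g_{\mathbf a}=P(\mathbf c_{<X})\,P(\mathbf a,\mathbf c_{<X})\,\big[P(x\mid\mathbf a,\mathbf c_{<X})-P(x\mid\mathbf c_{<X})\big].\tag{5}$$

By hypothesis, this is nonzero for some $\mathbf a$.

**Rule 3.** Let $K=K^*$, and let $K'$ set $X$ to its value in $\mathbf c$. Under $K'$ the variable $X$ is constant, so by (3) the law of $(A_1,A_2)$ given $\mathbf c$ is a product. Under $K$ it is not a product. Hence some $g_{\mathbf a}$ is nonzero. ∎

## C Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Assume (3), so that every $P_K$ is Markov to $\mathcal H$. By Lemma 3, the districts of $\mathbf T$ remain closed throughout line 2.

A treatment left in $\mathbf T$ would lie outside the head of its district $\Delta$. It would then precede the last node of $\Delta$ and have no witness. Since the algorithm succeeds, $\mathbf T\cap\mathbf X=\emptyset$.

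**Step 1: every factor of $R[\mathbf T]$ is $X$-invariant for every treatment $X$.** Fix a district $\Delta$ of $\mathbf T$. A conditional that involves only predecessors of $X$ is invariant. So we may assume that $X$ precedes the last node of $\Delta$. Let $W$ be the chosen witness, with $\mathbf A$ and $\Delta^+$ as in Def. 2.

Take $V\in\Delta^+$ after $X$, and put $\mathbf C=\mathrm{mb}(V,\mathbf A)\subseteq\mathrm{Fa}(\Delta^+)$. Lemma 1(a) gives $V\perp\!\!\!\perp\mathbf A_{<V}\setminus\mathbf C\mid\mathbf C$.

- If $X\notin\mathbf C$, rule 1 applies.
- If $X\in\mathbf C$, then $W\neq X$ and $W\in\mathbf A_{<X}\setminus\mathbf C$. Rule 2 applies to the set $\mathbf A_{<X}\setminus\mathbf C$, because $\gamma>0$.

Since $X\notin\Delta^+$, it follows that $R_K[\Delta^+]$ does not depend on the matrix at $X$.

Now let $K$ have positive entries, and let $\mathbf B\subseteq\mathbf A$ be ancestral. Sum the nodes of $\Delta^+\setminus\mathbf B$ out of $R_K[\Delta^+]$, latest first. Each has no proper descendant among the remaining nodes, so Lemma 3 shows that the result is $R_K[\Delta^+\cap\mathbf B]$.

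For $V\in\Delta$, apply this with $\mathbf B=\mathrm{An}(\Delta)_{\le V}$ and with $\mathbf B=\mathrm{An}(\Delta)_{<V}$. The ratio of the two results is $P_K(v\mid\mathrm{mb}(V,\Delta))$. This factor is therefore a function of $R_K[\Delta^+]$, and so does not depend on the matrix at $X$. Continuity extends the conclusion to every $K$ at which the factor is defined.

**Step 2: the interventional distribution.** Let $K^{\mathbf x}$ be $K^*$ with each treatment set to its value in $\mathbf x$. Consider only configurations $\mathbf v$ with $\mathbf X=\mathbf x$. On these, (1) gives $P_{K^{\mathbf x}}(\mathbf v)\ge P(\mathbf v)>0$. So the proof of Lemma 3 applies to $P_{K^{\mathbf x}}$, with the sum over a treatment reduced to its single value.

Initially $\mathbf T=\mathbf V$, and

$$P_{\mathbf x}(\mathbf y)=\sum_{\mathbf t\setminus(\mathbf y\cup\mathbf x)}R_{K^{\mathbf x}}[\mathbf T].$$

By Lemma 3, deleting a treatment in line 2 preserves this identity. Any other deleted node has no child in $\mathbf T$, so it occurs only in the factor of its own district, and Lemma 3 sums it out. The identity therefore holds for the final $\mathbf T$.

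Finally, pass from $K^*$ to $K^{\mathbf x}$ one treatment at a time. The configurations considered keep probability at least $P(\mathbf v)$. By Step 1, no factor changes. Hence $R_{K^{\mathbf x}}[\mathbf T]=R[\mathbf T]$. ∎

*Proof of Corollary 1.* In a DAG, the final $\mathbf T$ consists of the nodes with a directed path to $\mathbf Y$ that avoids $\mathbf X$. A pair $(X,\{D\})$ lacks a witness exactly when $X$ and all its parents are parents of $D$.

In that case the edge $X\to D$ is invisible, and adding $X\leftrightarrow D$ preserves all m-separations [Zhang, 2008, Lemma 10]. In the resulting diagram, $\{X,D\}$ and $\{D\}$ form a hedge, so the effect is not identifiable [Shpitser and Pearl, 2006]. By its soundness, **IDP** then fails as well.

If both algorithms succeed, both expressions are correct for the models with diagram $\mathcal H$, since $\Phi$ is the truncated factorization of $\mathcal H$. These models generate every positive distribution Markov to $\mathcal H$. ∎

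## D Proof of Theorem 3

All variables take the values $\pm1$. For part (b), we construct two families of models that keep every independence of $\mathcal H$ under all slips but have different effects.

Let $\mathbf T$ be the final set of line 2, and let $(X,\Delta)$ be as in (b). If $\mathbf T$ contains a treatment, replace $(X,\Delta)$ by that treatment and its own district, which satisfy (ii). Thus either $\mathbf T\cap\mathbf X=\emptyset$, or $X$ is a member of $\Delta$ outside its head. In both cases $X$ precedes the last node of $\Delta$.

**Step 1: a covering property.** For an ancestral set $\mathbf A\supseteq\Delta\cup\{X\}$, let $\Delta_{\mathbf A}$ and $\Gamma_{\mathbf A}$ be the districts of $\mathbf A$ that contain $\Delta$ and $X$, respectively. We claim that

$$\mathrm{Fa}(\Gamma_{\mathbf A})\subseteq\mathrm{Fa}(\Delta_{\mathbf A}).\tag{6}$$

In case (ii) the two districts coincide.

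In case (i), suppose that (6) fails. Then $\mathbf A$ contains a path $X\leftrightarrow\cdots\leftrightarrow\cdot\leftarrow\!\!*\,W'$, possibly of length zero, with $W'\notin\mathrm{Fa}(\Delta_{\mathbf A})$. No node on it comes after $X$. Put $\mathbf A_0=\mathrm{An}(\Delta\cup\{X\})$, and let $W$ be the first node on the path outside $\mathrm{Fa}(\Delta_{\mathbf A_0})$. The nodes before $W$ on the path lie in $\mathbf A_0$. By (i), $X$ never shares a district with $\Delta$.

If $W\in\mathbf A_0$, then $W$ is a witness. Otherwise $W$ is reached by a bidirected edge, so in $\mathrm{An}(\mathbf A_0\cup\{W\})$ it is a childless member of the district of $X$. Again it is a witness. Both alternatives contradict the failure at $(X,\Delta)$, which proves (6).

**Step 2: the construction.** Call each closed district $\Gamma$ a *piece*. Writing $\mathrm{hd}(\Gamma)$ for its head, give it the weight

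$$\omega_\Gamma=\Big(\prod_{V\in\mathrm{hd}(\Gamma)}\tilde v\Big)\,\varphi_\Gamma\big(\tilde{\mathbf v}_{\Gamma\setminus\mathrm{hd}(\Gamma)},\ \mathbf v_{\mathrm{Fa}(\Gamma)\setminus\Gamma}\big),$$

where $\varphi_\Gamma$ is an arbitrary real table. Two pieces are *compatible* if they are disjoint and no bidirected edge joins them.

Consider a head node of a district of $\mathbf T$ that is not in $\mathbf Y$. Since line 2 has stopped, it is not a treatment, and it has a child in another district of $\mathbf T$. Assign it to one such district. For each district $\Gamma$ of $\mathbf T$, let $\mu_\Gamma$ be the product of the actual values of the nodes assigned to $\Gamma$.

Add one extra piece $\Delta^*$. It is a second copy of $\Delta$ that is also incompatible with every piece containing $X$. Its weight is

$$\omega_{\Delta^*}=\varepsilon\,\iota\,\mu_\Delta\prod_{V\in\mathrm{hd}(\Delta)}\tilde v,\qquad\iota=\mathbf 1[\tilde v_X\ne v_X].$$

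For $\mathbf S\subseteq\mathbf V$, define

$$Z_{\mathbf S}=2^{-|\mathbf S|}\sum_{\mathcal F}\prod_{\Gamma\in\mathcal F}\omega_\Gamma,$$

where $\mathcal F$ ranges over the families of pairwise compatible pieces inside $\mathbf S$, including the empty family. Set $q=Z_{\mathbf V}$. This is positive when $\varphi$ and $\varepsilon$ are small.

The following cancellation is used repeatedly.

> (∗) Let $T$ lie in the head of its district in $\mathbf S$. Then $T$ lies in the head of every piece inside $\mathbf S$ that contains it. Summing over $\tilde t$ therefore cancels every family in which some piece contains $T$. The remaining families depend on $\tilde t$ only through $\iota$, and only when $T=X$.

The added incompatibility ensures that, when $T=X$, the factor $\iota$ does not occur in the families being cancelled.

**Step 3: $q$ comes from a model.** Fix $\mathbf v$ and sum out $\tilde v_n,\dots,\tilde v_{j+1}$ using (∗). The piece $\Delta^*$ disappears before $X$ is reached, because $X$ precedes the last node of $\Delta$. The result is $Z_{\{V_1,\dots,V_j\}}$, which depends on $\mathbf v$ only through $\mathbf v_{<j}$. Hence

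$$q(\tilde{\mathbf v}\mid\mathbf v)=\prod_jq(\tilde v_j\mid\tilde{\mathbf v}_{<j},\mathbf v_{<j}).$$

Let $U$ consist of $n$ independent uniform variables. Let $f_j$ use the first $j$ of them to sample $\tilde v_1,\dots,\tilde v_j$ successively from these conditionals, and output $\tilde v_j$. This defines a model $M_{\varphi,\varepsilon}$ that satisfies (1).

**Step 4: every $P_K$ is Markov to $\mathcal H$.** To marginalize onto an ancestral set $\mathbf A$, remove childless nodes one at a time. The actual value of a childless node occurs in no weight, except possibly in $\iota$. So (∗) gives

$$P_K(\mathbf a)=\sum_{\tilde{\mathbf a}}Z_{\mathbf A}\prod_{V_i\in\mathbf A}K_i(v_i\mid\tilde v_i),$$

where $\iota$ is replaced by a constant if $X\notin\mathbf A$.

This expression factorizes over the districts $\Gamma$ of $\mathbf A$, and each factor is a function of $\mathrm{Fa}(\Gamma)$. The only exception is that $\Delta^*$ may tie $\Delta_{\mathbf A}$ to $\Gamma_{\mathbf A}$. By (6), their joint factor is still a function of $\mathrm{Fa}(\Delta_{\mathbf A})$. Lemma 1(b) now applies.

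**Step 5: coordinates.** When $K$ is the identity, $\iota=0$. The observed distribution is then $P^\varphi=Z_{\mathbf V}|_{\tilde{\mathbf v}=\mathbf v}$, which does not involve $\Delta^*$. For every $\mathcal H$, the map $\varphi\mapsto P^\varphi$ is a diffeomorphism from $\{\varphi:P^\varphi>0\}$ onto $\mathcal M(\mathcal H)$. It is a variant of the head–tail parametrization of Evans and Richardson [2014].

Step 4 shows that the image lies in $\mathcal M(\mathcal H)$. For surjectivity, take $P\in\mathcal M(\mathcal H)$. We choose $\varphi_\Gamma$, by induction on $|\Gamma|$, so that $Z_\Gamma=R[\Gamma]$ when $\tilde{\mathbf v}=\mathbf v$. With $\varphi_\Gamma=0$, the difference $R[\Gamma]-Z_\Gamma$ is a function of $\mathrm{Fa}(\Gamma)$. By Lemma 3, (∗) and the induction hypothesis, it sums to zero over each head variable. It is therefore the product of the head variables and a function of the remaining variables. This defines $\varphi_\Gamma$ smoothly in $P$, and gives $P=R[\mathbf V]=P^\varphi$.

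For injectivity, suppose that $P^\varphi=P^{\varphi'}$ and $\varphi\neq\varphi'$. Take a minimal ancestral set $\mathbf A$ containing a piece $\Gamma$ on which they differ. Then $\mathbf A=\mathrm{An}(\Gamma)$, so $\Gamma$ is the district of $\mathbf A$ that contains all its childless nodes. In particular, $\Gamma$ is unique. The other district factors of $Z_{\mathbf A}$ agree and are nonzero, so $Z_\Gamma$ agrees as well. This forces $\varphi_\Gamma=\varphi'_\Gamma$, a contradiction.

**Step 6: part (a).** Almost all binary parametrizations of a DAG are faithful [Meek, 1995]. Replacing each bidirected edge by a hidden parent shows that some member of $\mathcal M(\mathcal H)$ has exactly the independences of $\mathcal H$.

The set $\mathcal M(\mathcal H)$ is closed under flipping the signs of variables. So, for each m-connected pair and each value of the conditioning set, the polynomial in $\varphi$ that measures their dependence is nonzero. Hence almost every member has exactly the independences of $\mathcal H$ and has $\gamma>0$.

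The procedure that returns $\Phi(P)$ under the conditions of Thm. 2, and abstains otherwise, proves (a).

**Step 7: the effect depends on $\varepsilon$.** Apply $do(\mathbf x)$ with no other slips, so that $\mathbf v=\tilde{\mathbf v}$ outside $\mathbf X$. Sum out intended values in the order of the deletions in line 2. A deleted non-treatment has no child in the current set, so its actual value occurs in no weight. Thus (∗) applies at every step, and $P_{\mathbf x}(\mathbf Y)$ is the $\mathbf Y$-marginal of $Z_{\mathbf T}$. If $X\notin\mathbf T$, then $\iota$ has been replaced by its mean $1/2$.

This marginal is affine in $\varepsilon$. Its slope $b(\varphi)$ is a vector of polynomials, and we show that it is not identically zero.

Take $\varphi_\Gamma=\lambda_\Gamma\mu_\Gamma$ for the districts $\Gamma$ of $\mathbf T$, and set all other tables to zero. With $\chi_\Gamma=\mu_\Gamma\prod_{V\in\mathrm{hd}(\Gamma)}\tilde v$,

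$$Z_{\mathbf T}=2^{-|\mathbf T|}\big(1+(\lambda_\Delta+\varepsilon\iota)\chi_\Delta\big)\prod_{\Gamma\ne\Delta}(1+\lambda_\Gamma\chi_\Gamma).$$

Every head node outside $\mathbf Y$ occurs exactly twice in $\chi=\prod_\Gamma\chi_\Gamma$. So $\chi$ is a function of $\mathbf Y$. In the interventional expectation of $\chi$, the coefficient of $\varepsilon\prod_{\Gamma\neq\Delta}\lambda_\Gamma$ is the uniform average of $\iota\chi^2$, which is $1/2$. Hence $b\not\equiv0$.

**Step 8: part (b).** Fix a small $\varepsilon_1>0$ and a small $\varphi_0$ with $b(\varphi_0)\ne0$. By continuity, there is a closed ball $B$ around $\varphi_0$ with the following property. For $\varphi\in B$ and $K$ near the identity, the effects in $M_{\varphi,0}^K$ and the effects in $M_{\varphi,\varepsilon_1}^K$ lie in two disjoint sets.

For $\varepsilon\in\{0,\varepsilon_1\}$, let $F_{\varepsilon,K}(\varphi)$ be the coordinates of the distribution observed under $M_{\varphi,\varepsilon}^K$. By Steps 4 and 5, this map is well defined and smooth. It tends to the identity map in $C^1(B)$ as $K$ tends to the identity. So, for $K$ close enough, both maps are diffeomorphisms onto sets that contain the concentric ball $B'$ of half the radius.

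Fix a sound procedure. By Fubini's theorem, such a $K$ can be chosen so that, in both families, the procedure is correct or abstains for almost every $\varphi\in B$. Diffeomorphisms preserve null sets. So at almost every point of $B'$, an answer would have to equal two different effects, and the procedure must abstain.

The set $\{b=0\}$ is null. Countably many balls $B'$ cover the rest of a neighbourhood of $\varphi=0$, which is the uniform distribution. ∎

## E Proof of Theorem 4

**Part (a).** The constant $c$ may increase from line to line. Let $m=\dim\mathcal K$.

By Lemma 2, the set on which $|e|<\tau\|e\|$ has relative volume at most $4m\tau^{1/(2n)}$. Multiply by $\rho$, take a union bound over the finitely many polynomials $e$, and choose $\tau$ small. With probability at least $1-\delta$, all of them satisfy $\|e\|\le c\,|e(K^*)|$. This event does not depend on the graph or the query. On it, $\|e\|\le c\eta$ for every m-separation of $\mathcal H$.

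Lemma 2 also gives $\|g\|\,\|h\|\le c\,\|gh\|$ for polynomials of bounded degree. Indeed, each of $|g|$ and $|h|$ is at least a fixed multiple of its norm on two thirds of the domain, so both are at some common point.

Write $u\approx u'$ for $|u-u'|\le c\,p^{-c}\eta/\gamma$. We repeat the proof of Thm. 2 with $\approx$ in place of equality.

1. In each use of rule 1 or 2, identity (4) gives $\|g_{\mathbf a}h_{\mathbf b}\|\le c\eta$. For rule 1, some $\|g_{\mathbf a}\|$ is at least 1. For rule 2, some $\|g_{\mathbf a}\|$ is at least $\gamma p^2/2$ by (5). Hence $\|h_{\mathbf b}\|\approx0$.

2. On $\mathcal K^*=(K^*+\mathcal K)/2$, every configuration has probability at least $2^{-n}p$. So the equalities of conditionals given by Lemma 1(a) and by item 1 hold there up to $\approx$. Lemma 3 and Step 1 of Appendix C combine them by a bounded number of sums, products and quotients. Every denominator is at least $p^c/c$, so each operation multiplies errors by at most $c\,p^{-c}$. Thus each factor of $R_K[\mathbf T]$ changes by $\approx0$ when the matrix of one treatment varies within $\mathcal K^*$.

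3. For such a factor, form the polynomial $h_{\mathbf b}$ of Appendix B. By item 2 it is $\approx0$ on pairs from $\mathcal K^*$. These pairs fill a fixed fraction of its domain, so Lemma 2 gives $\|h_{\mathbf b}\|\approx0$.

4. Step 2 of Appendix C uses only configurations of probability at least $p$. Propagating errors as in item 2 gives
$$P_{\mathbf x}(\mathbf y)\approx\sum_{\mathbf t\setminus\mathbf y}R_{K^{\mathbf x}}[\mathbf T]\approx\Phi(P).$$

This proves (2).

**Part (b).** Let $\hat P$ be the empirical distribution, and let $J$ be the number of configurations. Let $\mathcal B$ be the set of distributions within $r=\sqrt{\log(2J/\alpha)/(2N)}$ of $\hat P$ in the supremum norm. By Hoeffding's inequality, $P\in\mathcal B$ with probability at least $1-\alpha$.

For a distribution $P'$ and a graph $\mathcal H$ on which **SlipID** succeeds, let $I_{\mathcal H}(P')$ be the interval given by (2), with every quantity computed from $P'$. Take it to be $[0,1]$ if $p$ or $\gamma$ vanishes at $P'$. Report the convex hull of

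$$\bigcup_{P'\in\mathcal B}\Big([0,1]\cap\bigcap_{\mathcal H}I_{\mathcal H}(P')\Big).$$

This contains $P_{\mathbf x}(\mathbf y)$ whenever $P\in\mathcal B$ and the event in (a) occurs, which proves the coverage claim.

Suppose that $\mathcal H$ satisfies the conditions of Thm. 2 and that $P\in\mathcal B$. Then every $P'\in\mathcal B$ is within $2r$ of $P$. Near $P$, the functions $\Phi$ and $\eta$ are Lipschitz, and $p$ and $\gamma$ are bounded away from zero. Since $\eta=0$ at $P$, all the intervals $I_{\mathcal H}(P')$ lie within $O(r)$ of $\Phi(P)$. ∎
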